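# Efficient and strategyproof matching with near-minimal justified envy for every complete priority profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto efficiency forces justified envy in two-sided matching, and how much it forces depends on the colleges' priorities. A matching is *envy-free up to $k$ peers* (EF-$k$) if no student has justified envy toward more than $k$ students. For every profile of strict and complete priorities, we determine the smallest $k$ that a Pareto efficient mechanism can guarantee over all hereditary constraints, up to a constant factor and an additive constant.

We develop a single mechanism that is group strategyproof and Pareto efficient under every hereditary constraint. Its outcome is EF-$O(K+1)$. Here $K$ is the largest envy that Pareto efficiency alone can force, with the same priorities, under maximum quotas no larger than the numbers of seats the mechanism fills. In a given one-to-one market, strategyproofness therefore multiplies the best guarantee by at most a constant. For given maximum quotas, a variant achieves this up to an additive term linear in the largest quota. With $n$ students, Top Trading Cycles and Serial Dictatorship with any fixed master-list can miss the best guarantee by factors of order $n$ and $\sqrt n$, respectively. Our constants are large and have not been optimized.

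## 1 Introduction

Two-sided matching is used to assign students to schools and residents to hospitals, often under distributional constraints such as regional caps. A designer would like the mechanism to be strategyproof, efficient, and fair, where fair means that no student has justified envy. Under maximum quotas, the Deferred Acceptance mechanism (DA) [7] is strategyproof and fair, but a fair and Pareto efficient matching need not exist [15]. Under more general constraints, even nonwastefulness conflicts with fairness [10].

Cho et al. [4] introduced envy-freeness up to $k$ peers (EF-$k$) to measure this conflict. They showed that $k=n-1$ can be unavoidable with $n$ students. They also proposed SD$^*$, a Serial Dictatorship whose master-list is computed from the priorities and whose guarantee improves when the priorities are similar. This list is the best one for their bound, but the bound is not compared with what other mechanisms can achieve. Since priorities are known before the mechanism is chosen, the natural question concerns the priorities at hand. How small can $k$ be for them, and how much of it is caused by strategyproofness or by the constraints?

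For $k=0$ and maximum quotas, the answer is Ergin's theorem [6]. Fairness and Pareto efficiency are always compatible exactly when the priority structure is acyclic, and then DA achieves both and is group strategyproof. Kesten [11] characterizes when Top Trading Cycles (TTC) [3] is fair. Neither theorem gives a bound once its condition fails.

For general priorities, Abdulkadiroğlu et al. [1] prove that in one-to-one markets no strategyproof and Pareto efficient mechanism has less justified envy than TTC in the sense of set inclusion. Doğan and Ehlers [5] extend this to other comparisons. These results say that TTC is undominated, not that its envy is close to the minimum. Hamdan [9] optimizes a fixed master-list for expected envy under a prior on preferences. Takeshima et al. [16] restrict envy to acquaintances, and Wakasugi et al. [17] trade received envy against a relaxation of nonwastefulness. To the best of our knowledge, no strategyproof and Pareto efficient mechanism was known to approximate the best EF-$k$ guarantee for every priority profile.

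Throughout, we assume that every college ranks all students strictly. Our first contribution is a parameter $\omega$ of the priority profile, defined by a quantitative analogue of Ergin's cycle. It bounds from below the envy that Pareto efficiency forces under maximum quotas, even if incentives are ignored.

Our second contribution is a group strategyproof mechanism that is Pareto efficient and EF-$(2000\max\{\omega,2\})$ under every hereditary constraint. Consider guarantees that hold over a whole class of constraints. Up to constants, a Pareto efficient mechanism then pays nothing for strategyproofness, and nothing for moving from maximum quotas to hereditary constraints (Table 1 in Section 6).

Our third contribution concerns a single market with given quotas. In a one-to-one market, a strategyproof and Pareto efficient mechanism comes within a constant factor of the best guarantee of any Pareto efficient mechanism. For general quotas, the same holds up to an additive term linear in the largest quota. This extends the incentive part of Ergin's theorem, in approximate form, from $k=0$ to every $k$.

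The mechanism borrows the use of sampled students from the Sample and Deferred Acceptance mechanism [13, 4], and the bottom-up construction of a list from SD$^*$. The new ingredients are that the seats taken by the sample determine the list, and that a student who is passed too often is promoted. We show that if too many promotions are needed, then efficiency itself forces envy of the same order.

## 2 Model

There is a set $S=\{s_1,\dots,s_n\}$ of students and a set $C$ of $m$ colleges. Each college $c$ has a strict priority order $\succ_c$ over all of $S$. In the notation of [4], this means $X=S\times C$. The profile $\succ_C$ is public, and it is fixed unless stated otherwise. Each student $s$ has an arbitrary strict preference $\succ_s$ over $C\cup\{\emptyset\}$. College $c$ is *acceptable* to her if $c\succ_s\emptyset$.

A *matching* $Y$ assigns each student $s$ either an acceptable college or $\emptyset$, denoted by $Y_s$. The vector $\nu(Y)\in\mathbf Z_+^m$ counts the students at each college. A constraint is a set $F\subseteq \mathbf Z_+^m$, and $Y$ is *feasible* if $\nu(Y)\in F$.

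**Definition 2.1 (constraints).** $F$ is *hereditary* if it contains the zero vector and $\nu'\le\nu\in F$ implies $\nu'\in F$ for all $\nu'\in\mathbf Z_+^m$. It is given by *maximum quotas* $q\in\mathbf Z_+^m$ if $F=\{\nu\mid\nu\le q\}$. It is an *overall cap* if $F=\{\nu\mid\sum_c\nu_c\le r\}$ for some $r$.

The hereditary M$^\natural$-convex constraints [12] form an intermediate class. We only use the fact that it contains maximum quotas and overall caps.

**Definition 2.2 (EF-$k$ [4]).** Student $s$ has *justified envy* toward $s'$ if $Y_{s'}=c$ is a college, $c\succ_sY_s$, and $s\succ_cs'$. Let $ev(Y)$ be the largest number of students toward whom a single student has justified envy. Matching $Y$ is *EF-$k$* if $ev(Y)\le k$, and *fair* if it is EF-$0$.

**Definition 2.3 (efficiency).** A feasible matching is *Pareto efficient* if no feasible matching makes every student weakly better off and some student strictly better off. It is *nonwasteful* if no single student can be feasibly moved to a college she prefers.

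Pareto efficiency implies nonwastefulness. A mechanism has one of these properties if all its outcomes do.

**Definition 2.4 (strategyproofness).** A mechanism is *group strategyproof* if no set of students can misreport so that all of them are weakly better off and one is strictly better off. It is *strategyproof* if no single student can do so.

Our benchmark ignores both incentives and computation.

**Definition 2.5 (unavoidable envy).** For maximum quotas $q$, let
$$\kappa(q)=\max_{\succ_S}\ \min\{ev(Y)\mid Y\text{ is Pareto efficient under }q\text{ and }\succ_S\}.$$

Thus $\kappa(q)$ is the smallest $k$ for which some Pareto efficient mechanism, possibly manipulable, is EF-$k$ under $q$.

## 3 Existing mechanisms

A *sequential dictatorship* calls the students one at a time. A student who has not yet been called is *waiting*. A called student takes her most preferred option among $\emptyset$ and the colleges to which she can be feasibly added. The next student may depend on public data and on the assignments made so far, but on nothing else.

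Serial Dictatorship (SD) is the special case in which the order is a fixed master-list $L$. Let $d(L,s)$ be the number of students before $s$ in $L$ whom some college ranks below $s$. SD$^*$ [4] uses a list that attains $d^*=\min_L\max_s d(L,s)$, and it is EF-$d^*$.

We say that $s'$ *passes* $s$ if $s'$ takes a college $c$ with $s\succ_cs'$ while $s$ is waiting. The following facts are standard (see [8, 14, 4]).

**Lemma 3.1.** *Under a hereditary constraint, every sequential dictatorship is group strategyproof and Pareto efficient. If $s$ has justified envy toward $s'$, then $s'$ passed $s$, and the college of $s'$ was unavailable at the turn of $s$.*

*Proof.* Suppose that a joint misreport changes the outcome. Take the first student in the truthful run whose assignment changes. She has the same turn and the same options in both runs. Hence she misreports and is strictly worse off.

Next, suppose that a feasible $Y'$ Pareto dominates the outcome, and take the first student $s$ whose assignment differs. By heredity, $Y'_s$ was available to her, a contradiction.

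Finally, a college that $s$ prefers to her assignment was unavailable at her turn. By heredity it stays unavailable, so all its students were called before $s$. ∎

Both SD$^*$ and TTC can be far from optimal. Recall that in TTC, each remaining student points to her best remaining college, each college points to its best remaining student, and cycles are assigned and removed.

**Example 1.** There are $n\ge3$ students and $n$ colleges. College $c_i$ ranks $s_i$ first and the other students by increasing index.

**Theorem 3.2.** *The following hold in Example 1.*

1. *Some sequential dictatorship is EF-$(2\lceil\sqrt n\rceil)$ under every hereditary constraint. If all quotas are $n-1$, then SD with any master-list has an outcome with $ev(Y)=n-1$.*
2. *If all quotas are one, then SD in index order is EF-$1$, while TTC has an outcome with $ev(Y)=n-1$.*

*Proof.* (1) Let $r=\lceil\sqrt n\rceil$. Call the waiting student of smallest index, with one exception: when $c_i$ receives its $r$-th student and $s_i$ is waiting, call $s_i$ next. There are at most $n/r\le r$ exceptional calls. Student $s_i$ is passed at most $r$ times at $c_i$. Elsewhere she is passed only by students of larger index, and hence only in exceptional calls.

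For SD, let $s_i$ be last in the list, and let every student accept only $c_i$. Then $s_i$ has justified envy toward everyone else.

(2) In index order, $s_i$ can be passed only at $c_i$, which has one seat. For TTC, let the first choices of $s_2,\dots,s_{n-1},s_n$ be $c_3,\dots,c_n,c_2$, respectively. Let $s_1$ accept all colleges and rank $c_1$ last. Students $s_2,\dots,s_n$ trade along one cycle, and $s_1$ receives $c_1$. She has justified envy toward all of them. ∎

## 4 New concept: $k$-obstructions

A *seat* is a copy of a college, and one college may have many seats. We write $\succ_y$ for the priority order of the college of seat $y$. A *block* consists of two students and two seats. A student *beats* a block if she is ranked above both of its students at both of its seats.

**Definition 4.1 ($k$-obstruction).** For an integer $k\ge1$, a *$k$-obstruction* consists of the following.

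- There are $2k$ blocks, no two of which share a student or a seat, and one further student $b_0$. Let $B$ be the set of these $4k+1$ students.
- There is a set $A\subseteq S\setminus B$, each member of which beats at least $k$ blocks.
- There is an injective map $h$ from a subset of $A$ to seats outside the blocks. For each $b\in B$, at least $5k$ students $a$ satisfy $b\succ_{h(a)}a$.

Let $\nu$ count, for each college, the seats in the blocks and in the image of $h$. A college $c$ is *used* if $\nu_c>0$. Quotas $q$ *fit* the obstruction if $q\ge\nu$ and the used colleges have total quota at most $|A|+4k$. In particular, $q=\nu$ fits.

Let $\omega(\nu')$ be the largest $k$ for which there is a $k$-obstruction with $\nu\le\nu'$, or $0$ if there is none. Let $\omega=\max_{\nu'}\omega(\nu')$.

As in Ergin's cycle, $A$ outranks $B$ at some seats and $B$ outranks $A$ at others. We use pairs of seats because an efficient matching can move many students away from their first choices along a single chain. The next proof shows that such a chain cannot remove both students of a block from its seats.

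### 4.1 Obstructions force envy

**Theorem 4.2.**

1. *If $q$ fits a $k$-obstruction, then $\kappa(q)\ge k$. In particular, $\omega(\nu)\le\max_{q\le\nu}\kappa(q)$ for every $\nu$.*
2. *If a $k$-obstruction exists, then for some overall cap and some students' preferences, every nonwasteful matching has $ev(Y)\ge k$.*

*Proof.* (1) We first give some students a *home* college. The two students of a block get the colleges of its two seats, one each. A student $a$ in the domain of $h$ gets the college of $h(a)$. Since $q$ fits, we can give homes to further students of $A$ until each used college $c$ is the home of exactly $q_c$ students.

Let $T$ consist of $b_0$ and the students with homes. Let $C_B$ be the set of colleges of the block seats, so $|C_B|\le4k$. The acceptable colleges are listed as follows, with unspecified orders arbitrary.

- A student of $A\cap T$ lists her home, and then the rest of $C_B$.
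- A block student lists her home, her partner's home if it is different, the rest of $C_B$, and then all other used colleges.
- Student $b_0$ lists $C_B$, and then all other used colleges.
- A student outside $T$ lists nothing.

Let $Y$ be Pareto efficient. Then $Y$ is the outcome of SD for some master-list (cf. [2]). To see this, draw an arc $c\to c'$ if a student at $c$ prefers $c'$ to $c$. By efficiency, this graph is acyclic, and every college that a student prefers to her assignment is full. Order the colleges so that all arcs point backward. Calling the students college by college, with the unmatched students last, produces $Y$. Fix this run.

Call a student of $T$ *stranded* at a given moment if she is $b_0$ or her home is full. We claim that
$$\text{at every moment, at most one waiting student is stranded.}\tag{$*$}$$
Let $D$ be the set of full used colleges, and let $q(D)$ be their total quota. Exactly $q(D)+1$ students are stranded. A called student whose home is not full took her home. So the $q(D)$ students assigned to $D$ are all stranded, which proves $(*)$.

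We draw three conclusions. In each case, a failure would leave two waiting students stranded at the turn of the earlier one.

(a) In each block, some student is assigned to the college of one of the block's seats.

(b) For each college, at most one of its home students is not assigned to it.

(c) At most one student of $B$ is not assigned to a college in $C_B$.

Since $|T|$ exceeds the total quota of the used colleges, some $u\in T$ is unmatched. Suppose first that $u\in A$. She accepts all of $C_B$ and beats $k$ blocks. By (a), she has justified envy toward a student of each of these blocks.

Suppose next that $u\in B$. By (c), the rest of $B$ is assigned within $C_B$. Thus a used college outside $C_B$ can receive only its own home students, and it receives all of them. By (b), at most $4k$ students of $A\cap T$ are then away from home. Hence at least $5k-4k=k$ of the students $a$ with $u\succ_{h(a)}a$ are at home. Since $u$ accepts every used college, she has justified envy toward each of them.

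(2) Define homes and $T$ as above with $q=\nu$, and set the cap to $|T|-1$. Let each student of $T$ accept all colleges and rank her home, if she has one, first. Let the other students accept nothing. In a nonwasteful matching, exactly one student $u\in T$ is unmatched, and the others in $T$ have their first choices. If $u\in A$, she has justified envy toward the students of $k$ blocks. If $u\in B$, she has justified envy toward $5k$ students of $A$. ∎

### 4.2 Master-lists from a set of seats

In this subsection, $k\ge8$ and $J$ is a set of $80k$ seats. For $R\subseteq S$, a student $s\in R$ is *low in $R$ at $y$* if fewer than $101k$ students of $R$ are ranked below $s$ at $y$.

**Lemma 4.3.** *Let $R\neq\emptyset$. Either some student is low in $R$ at $42k$ or more seats of $J$, or there is a $k$-obstruction with all its seats in $J$ and $|A|\ge77k$.*

*Proof.* Assume that every student is low in $R$ at fewer than $42k$ seats. Then $|R|>101k$, since otherwise everyone would be low everywhere. So each seat has exactly $101k$ low students.

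Split $J$ into $J_1$ with $71k$ seats and $J_2$ with $9k$ seats. Greedily choose distinct students $a_y$ for $y\in J_1$, with $a_y$ low in $R$ at $y$. Extend them to a set $U\subseteq R$ of size $101k$.

We form $2k$ blocks one at a time from $U$ and $J_2$. At each step, at least $5k\ge40$ seats of $J_2$ are not yet in a block. Take $40$ of them. For each such seat $y$, let $D_y$ be the $5k$ students ranked lowest at $y$ among the students of $U$ not yet in a block. If every two of these sets shared at most one student, their union would have size at least
$$40\cdot5k-\binom{40}{2}=200k-780>101k=|U|.$$
Hence some $D_y$ and $D_{y'}$ share two students. These two students and the seats $y,y'$ form the next block. Every student of $U$ outside $D_y\cup D_{y'}$ and the earlier blocks beats it.

Each block is therefore beaten by all but at most $10k$ of the non-block students of $U$. A student who beats fewer than $k$ blocks fails to beat more than $k$ of them. So there are fewer than $2k\cdot10k/k=20k$ such non-block students in $U$.

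Let $b_0$ be any non-block student of $U$. Let $A$ consist of the other non-block students of $U$ who beat at least $k$ blocks. Then $|U\setminus A|\le24k$, so $|A|\ge77k$. Put $h(a_y)=y$ whenever $a_y\in A$.

Each $b\in B$ fails to be low in $R$ at more than $71k-42k=29k$ seats $y\in J_1$. At these seats, $b\succ_ya_y$. At most $24k$ of the corresponding students $a_y$ lie outside $A$, which leaves at least $5k$. ∎

**Definition 4.4 ($J$-list).** A *$J$-list* of $R$ is an ordering of $R$ in which each student is low, in the set consisting of herself and her predecessors, at $42k$ or more seats of $J$.

We build a $J$-list from the bottom. Among the students not yet placed, find one who is low in that set at $42k$ or more seats, and put her in the last free position. This takes polynomial time. If the construction gets stuck, Lemma 4.3 supplies an obstruction.

**Lemma 4.5.** *Let $P$ be a prefix of a $J$-list, and let $B$ be a set of $4k+1$ listed students outside $P$. Then $4k$ students of $B$ can be arranged into $2k$ disjoint blocks with seats in $J$, so that all but at most $404k$ students of $P$ beat at least $k$ blocks.*

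*Proof.* Call $y\in J$ *good* for $b\in B$ if fewer than $101k$ students of $P$ are ranked below $b$ at $y$. All of $P$ precedes $b$, so $b$ has at least $42k$ good seats. Any two students of $B$ thus share at least $2\cdot42k-80k=4k$ good seats. Split $4k$ students of $B$ into pairs, and greedily give each pair two new seats that are good for both.

A student of $P$ who fails to beat a block is ranked, at one of its seats, below the higher of its two students. There are fewer than $202k$ such students for each block. Hence fewer than $2k\cdot202k/k=404k$ students of $P$ fail to beat more than $k$ blocks. ∎

## 5 New mechanisms

### 5.1 Mechanism for hereditary constraints

The *Sample and Promote Dictatorship* (SPD) does not need to know $\omega$. It works with a guess $k$, and doubles the guess only when the seats taken so far contain a $k$-obstruction.

**Mechanism 1 (SPD).** Run the following phase for $k=8,16,32,\dots$, and stop as soon as no student is waiting. All assignments are final, including those of an aborted phase. Ties are broken by index.

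1. **Sample.** Call waiting students in index order until $80k$ seats have been taken in this phase. Let $J$ be the set of these seats.
2. **List.** Build a $J$-list $L$ of the waiting students from the bottom. If the construction gets stuck, abort the phase.
3. **Serve.** A student becomes *flagged*, for the rest of the phase, once she has been passed $413k$ times during this step. Let $P$ be the longest prefix of $L$ whose students have all been called. Let $Z$ be the set of flagged students outside $P$, whether called or waiting. Repeat the following, updating the flags, $P$, and $Z$ after each call.
   - If $|Z|>4k$, abort the phase.
   - Otherwise, if some flagged student is waiting, call the one who was flagged earliest.
   - Otherwise, call the first waiting student of $L$.

**Theorem 5.1.** *For every profile of strict and complete priorities and every hereditary constraint, SPD is group strategyproof and Pareto efficient. It runs in polynomial time given a feasibility oracle. Its outcome $Y$ satisfies*
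$$ev(Y)\ \le\ 2000\max\{2,\ \omega(\nu(Y))\}\ \le\ 2000\max\Big\{2,\ \max_{q\le\nu(Y)}\kappa(q)\Big\}.$$

*Proof.* SPD is a sequential dictatorship, so Lemma 3.1 gives the first claim. A phase that is aborted has called at least $80k$ students. Hence there are $O(\log n)$ phases, and each takes polynomial time.

First, we show that a student is passed at most $500k$ times in phase $k$. She is passed at most $80k$ times in Step 1. In Step 3, she is passed at most $413k$ times up to the moment she is flagged. At that moment, either the phase is aborted or $|Z|\le4k$. In the latter case, fewer than $4k$ students are ahead of her in the queue of flagged students, and no one can join ahead of her. The total is at most $497k$.

Next, we show that if phase $k$ is aborted, then $\omega(\nu(Y))\ge k$. For an abort in Step 2, this follows from Lemma 4.3, since all seats of $J$ are occupied in $Y$.

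Consider an abort in Step 3. A student who is called while unflagged is the first waiting student of $L$, so she joins $P$. Thus every called student of $L$ outside $P$ was flagged before her call. Just before the latest call, all these students belonged to $Z$, and $Z$ then had at most $4k$ members. Hence at most $4k$ called students of $L$ lie outside $P$.

Choose $B\subseteq Z$ with $|B|=4k+1$. Lemma 4.5 gives $2k$ blocks with seats in $J$, and a set $A\subseteq P$ with $|P\setminus A|\le404k$ whose members each beat at least $k$ blocks. For each matched $a\in A$, let $h(a)$ be the seat she took. These seats were taken in Step 3, so they are not in $J$.

Each $b\in B$ was passed by at least $413k$ students in Step 3. At most $4k$ of them are outside $P$, and at most $404k$ are in $P\setminus A$. So at least $5k$ students $a\in A$ satisfy $b\succ_{h(a)}a$. This is a $k$-obstruction, and all its seats are occupied in $Y$.

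Finally, let $k_f$ be the guess in the last phase. By Lemma 3.1,
$$ev(Y)\le500\,(8+16+\dots+k_f).$$
If $k_f=8$, this equals $4000$. Otherwise phase $k_f/2$ was aborted, so $k_f\le2\omega(\nu(Y))$, and the sum is less than $1000k_f\le2000\,\omega(\nu(Y))$. The second inequality of the theorem follows from Theorem 4.2(1). ∎

The benchmark in Theorem 5.1 allows quotas to be lowered. In a one-to-one market, lowering a quota amounts to all students declaring that college unacceptable. We then obtain a comparison within the market itself.

**Corollary 5.2.** *Fix strict and complete priorities, and let all quotas be one. If some Pareto efficient mechanism is EF-$k$, then some strategyproof and Pareto efficient mechanism is EF-$(4000k)$. For $k\ge1$, SPD is such a mechanism.*

*Proof.* By the observation above, $\kappa(q)\le\kappa(1,\dots,1)\le k$ for all $q\le(1,\dots,1)$. For $k\ge1$, apply Theorem 5.1.

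For $k=0$, every preference profile has a fair and Pareto efficient matching, and such a matching is stable. All students weakly prefer the outcome of DA to any stable matching [7], so the two coincide. DA is strategyproof [15]. ∎

### 5.2 Mechanism for given maximum quotas

With larger quotas, $\kappa(q)$ can be small simply because few colleges can be full at once. To compete with $\kappa(q)$ itself, we count only the passes at colleges that may soon be full. College $c$ is *half full* if it holds at least $q_c/2$ students.

**Theorem 5.3.** *Fix strict and complete priorities and maximum quotas $q$. Let $k$ be an integer with $k\ge\max\{8,\ \max_cq_c,\ \kappa(q)+1\}$. There is a group strategyproof and Pareto efficient mechanism for $q$ that is EF-$(1524k)$. Given $k$, it runs in polynomial time.*

*Proof.* If the total quota is less than $80k$, any SD will do. Otherwise, regard each college $c$ as having $q_c$ numbered seats. Select colleges until their total quota first reaches $80k$. This total is less than $81k$. Let $J$ consist of $80k$ of their seats.

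Since $\kappa(q)<k$, Theorem 4.2(1) shows that $q$ fits no $k$-obstruction. An obstruction as in Lemma 4.3 would have $|A|+4k\ge81k$, so $q$ would fit it. Hence the bottom-up construction produces a $J$-list $L$ of $S$.

Run Step 3 of SPD on $L$, with two changes. We never abort, and we flag a waiting student once her *score* is at least $1500k$. Her score is the number of students who have passed her and whose colleges are currently half full. The result is a sequential dictatorship, so Lemma 3.1 applies.

We claim that $|Z|\le12k$ throughout. Suppose not, and consider the first moment at which $|Z|>12k$. Let $t$ be the number of occupied seats. Some student is flagged, so $t\ge1500k$. As in the proof of Theorem 5.1, at most $12k$ called students lie outside $P$. Hence $|P|\ge t-12k$.

The half full colleges have total quota at most $2t$. Divide them into three groups by adding each in turn to the group of smallest total quota. Each group then has total quota at most $2t/3+k$. Every student of $Z$ was passed at least $500k$ times at the colleges of a single group. So there are a group $G$ and a set $B\subseteq Z$ of $4k+1$ students, each of whom was passed at least $500k$ times in $G$.

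Lemma 4.5 gives $2k$ blocks, and a set $A\subseteq P$ with $|P\setminus A|\le404k$ whose members each beat at least $k$ blocks. Thus $|A|\ge t-416k$. For each $a\in A$ assigned to a college in $G$, let $h(a)$ be her seat, unless it is one of the $4k$ block seats. For each $b\in B$, the number of students $a$ with $b\succ_{h(a)}a$ is at least
$$500k-12k-404k-4k\ge5k.$$
So we have a $k$-obstruction, and it uses at most $q_c$ seats of each college $c$. Since $t\ge1500k$, its used colleges have total quota at most
$$(2t/3+k)+81k\ \le\ t-412k\ \le\ |A|+4k.$$
Thus $q$ fits it, a contradiction. This proves the claim.

Now fix a student $s$. If she is ever flagged, consider the moment just before the call that flags her. Otherwise, consider the moment just before her own call. At this moment her score is less than $1500k$. Call a student *late* if she is called after this moment and before $s$. By the claim, there are at most $12k$ late students.

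By Lemma 3.1, $s$ has justified envy only toward students who passed her and whose colleges are full at her turn. If such a college was half full at the chosen moment, then each student who passed her there is late or is counted in her score. If it was not, then more than half of its students are late. Hence $s$ has justified envy toward fewer than $1500k+2\cdot12k=1524k$ students. ∎

## 6 Existence of efficient and EF-$k$ mechanisms

We now return to the classes of constraints studied by Cho et al. [4]. Fix the priorities, a class of constraints, and an efficiency property. The *best guarantee* is the smallest $k$ such that some mechanism has this property and is EF-$k$, for every constraint in the class and all students' preferences. The mechanism may depend on the priorities and on the constraint.

**Table 1.** Best guarantee for a fixed profile of strict and complete priorities. The entry "$\approx\omega$" means between $\omega$ and $2000\max\{\omega,2\}$. Every entry holds both with and without strategyproofness.

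| | maximum quotas | hereditary and M$^\natural$-convex | hereditary |
|---|---|---|---|
| Pareto efficiency | $\approx\omega$ | $\approx\omega$ | $\approx\omega$ |
| nonwastefulness | $0$ (DA) | $\approx\omega$ | $\approx\omega$ |

**Theorem 6.1.** *For every profile of strict and complete priorities, the best guarantees are as in Table 1. SPD attains all five upper bounds of $2000\max\{\omega,2\}$.*

*Proof.* The upper bounds follow from Theorem 5.1, since $\omega(\nu(Y))\le\omega$. The lower bounds do not use incentives. In the first row they follow from Theorem 4.2(1), since every class contains maximum quotas. In the second row they follow from Theorem 4.2(2), since the last two classes contain overall caps. The remaining entry holds because DA is strategyproof, fair, and nonwasteful under maximum quotas. ∎

These five cells are exactly those in which the table of [4] records that a fair matching with the given efficiency property may not exist. One parameter of the priorities governs all of them. The same parameter shows how much is lost by fixing the master-list in advance.

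**Theorem 6.2.** *For strict and complete priorities, the guarantee of SD$^*$ satisfies $d^*<20(\omega+1)^2+9(\omega+1)$. The quadratic order cannot be improved.*

*Proof.* There is a nonempty set $T$ in which each student outranks at least $d^*$ other members, each at some college. Otherwise, by repeatedly placing last a remaining student who outranks fewer than $d^*$ remaining students, we would obtain a better list.

Let $k=\omega+1$, and suppose that $d^*\ge20k^2+9k=5k(4k+1)+4k$. Fix a college $c$. Let $B$ be the $4k+1$ students of $T$ ranked lowest by $c$, and let $A=T\setminus B$. Form $2k$ blocks from $B$ and $4k$ seats of $c$. Every student of $A$ beats all these blocks.

Each $b\in B$ outranks at least $5k(4k+1)$ students of $A$, each at some college. So we can choose $5k$ of them for each $b$, with no student chosen twice. Map each chosen student to a new seat of a college that ranks the corresponding $b$ above her. This is a $k$-obstruction, contradicting $k>\omega$.

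In Example 1, Theorems 3.2 and 4.2 give $d^*=n-1$ and $\omega\le2\lceil\sqrt n\rceil$. ∎

## 7 Conclusions and future works

For strict and complete priorities, the justified envy that Pareto efficiency can force is determined, up to constants, by the size of the largest obstruction. One group strategyproof mechanism matches this amount under all hereditary constraints. For given maximum quotas, strategyproofness costs at most a constant factor and a term linear in the largest quota.

Several questions remain open.

- Our constants are too large for the guarantees to be informative in small markets, and we do not know the best constants.
- We do not know whether the dependence on the largest quota in Theorem 5.3 is necessary.
- For a given hereditary constraint $F$, Theorem 5.1 compares SPD with the hardest maximum quotas contained in $F$. It does not compare SPD with the best mechanism designed for $F$ itself.
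- The model of [4] allows colleges to find students unacceptable. SPD can then be run on any completion of the priorities, and its upper bound holds for the completed profile. Our lower bounds need not carry over, and finding the right parameter for incomplete priorities is a natural next step.

## References

[1] A. Abdulkadiroğlu, Y.-K. Che, P. A. Pathak, A. E. Roth, and O. Tercieux. Efficiency, justified envy, and incentives in priority-based matching. *American Economic Review: Insights* 2(4), 2020.

[2] A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66(3), 1998.

[3] A. Abdulkadiroğlu and T. Sönmez. School choice: A mechanism design approach. *American Economic Review* 93(3), 2003.

[4] S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Fairness and efficiency trade-off in two-sided matching. *AAMAS*, 2024. arXiv:2402.01084.

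[5] B. Doğan and L. Ehlers. Robust minimal instability of the top trading cycles mechanism. *American Economic Journal: Microeconomics* 14(4), 2022.

[6] H. I. Ergin. Efficient resource allocation on the basis of priorities. *Econometrica* 70(6), 2002.

[7] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69(1), 1962.

[8] M. Goto, F. Kojima, R. Kurata, A. Tamura, and M. Yokoo. Designing matching mechanisms under general distributional constraints. *American Economic Journal: Microeconomics* 9(2), 2017.

[9] A. Hamdan. Making serial dictatorships fair. arXiv:2603.05660, 2026.

[10] Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. *Journal of Economic Theory* 168, 2017.

[11] O. Kesten. On two competing mechanisms for priority-based allocation problems. *Journal of Economic Theory* 127, 2006.

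[12] F. Kojima, A. Tamura, and M. Yokoo. Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory* 176, 2018.

[13] K.-g. Liu, K. Yahiro, and M. Yokoo. Strategyproof mechanism for two-sided matching with resource allocation. *Artificial Intelligence* 316, 2023.

[14] J. Root and D. S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

[15] A. E. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research* 7(4), 1982.

[16] R. Takeshima, K. Kimura, A. Kuroki, T. Wakasugi, and M. Yokoo. A new relaxation of fairness in two-sided matching respecting acquaintance relationships. arXiv:2508.15296, 2025.

[17] T. Wakasugi, Z. Sun, K. Kimura, and M. Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134, 2026.
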